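# EQUALLY SPACED CONTROLS IN THE KOHN–SERFATY GAME: CONVERGENCE TO A QUANTIZED CURVATURE FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the max-min scheme for planar mean curvature motion obtained from the Kohn–Serfaty game when the evader has only $m$ equally spaced directions. We assume that the time step $\varepsilon$ tends to $0$, that the mesh size is $o(\sqrt\varepsilon)$, and that $\pi/(m\sqrt{2\varepsilon})\to\lambda$. For $0<\lambda<\infty$ and continuous compactly supported data, we prove that the time-dependent scheme converges to the unique level-set solution of $V=\lambda\lfloor\kappa/\lambda\rfloor$. Thus the normal velocity is the curvature rounded down to a multiple of $\lambda$. Uniqueness rests on a comparison principle for this discontinuous law. For the exit time problem in a bounded convex domain of inradius less than $1/\lambda$, the discrete solutions converge almost everywhere to the arrival time of this flow, except for at most countably many $\lambda$. If the inradius exceeds $1/\lambda$, they are unbounded. Mean curvature motion is recovered in all bounded convex domains if and only if $m\sqrt\varepsilon\to\infty$.

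**Key words.** max-min problem, control discretization, mean curvature motion, semi-Lagrangian scheme, viscosity solution, pinning

**AMS subject classifications.** 65M12, 49L25, 53E10, 91A05

## 1. Introduction

The purpose of this paper is to find the limit, as $\varepsilon\to0$, of the solution of

$$U(x)=\varepsilon+\min_{a\in\mathcal A}\max_{b=\pm1}\,[U]\big(x+\sqrt{2\varepsilon}\,ba\big)\quad\text{in }\Omega,\qquad U=0\quad\text{outside }\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^2$ is a bounded convex domain, $[U]$ is an interpolant of $U$ on a mesh of size $h$, and

$$\mathcal A=\{(\cos(2\pi k/N_a),\sin(2\pi k/N_a)):\ k=1,\dots,N_a\}.$$

Problem (1.1) describes a game in which an evader, who wants to leave $\Omega$, names a direction $a$, and an opponent picks the sign $b$. Bokanowski, Maroso, and Zidani [4, section 5.2] use it as a test for their extension of Howard's algorithm to max-min systems. They replace the unit circle by the finite set $\mathcal A$ so that the optimization over $a$ is easy to carry out. We ask which equation is approximated once this replacement is made.

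The game goes back to Spencer [17], and its min-max operator was used in image processing by Catté, Dibos, and Koepfler [6]. When all unit vectors are allowed, Kohn and Serfaty [12] proved that its value converges to the arrival time of mean curvature motion $V=\kappa$, which solves

$$-|Du|\operatorname{div}(Du/|Du|)=1. \tag{1.2}$$

See [10] for a recent extension to other balancing games. Finitely many directions also occur in wide-stencil schemes such as Oberman's [14]. There the angular error is treated as a truncation error, to be made negligible before applying the theorem of Barles and Souganidis [3]. For the game with a finite set of vectors, Bárány [1] and Bárány and Lim [2] described by means of a zonotope the convex sets in which the opponent can survive forever. This does not give the duration of the game when it ends.

Discontinuous velocity laws are known to result from discretization in space. Braides, Gelli, and Novaga [5] found an integer-part law for the crystalline motion of lattice interfaces (see also [16]). Misiats and Yip [13] computed the velocity of a smooth front under threshold dynamics on a grid in a critical scaling. As far as we know, no such law has been identified for the discretization of the controls.

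Let $m$ be the number of distinct lines spanned by the elements of $\mathcal A$, so that $m=N_a/2$ for even $N_a$ and $m=N_a$ for odd $N_a$. The relevant parameter is the angular spacing divided by the step length,

$$\lambda_\varepsilon=\frac{\pi}{m\sqrt{2\varepsilon}}.$$

Suppose that $\lambda_\varepsilon\to\lambda\in(0,\infty)$ and $h=o(\sqrt\varepsilon)$. After a single step, the velocity of a smooth front oscillates along the front between $\kappa-\lambda$ and $\kappa$, and averaging would suggest $V=\kappa-\lambda/2$. We show that the limit is instead

$$V=\lambda\lfloor\kappa/\lambda\rfloor. \tag{1.3}$$

The first part of the paper (sections 3 and 4) concerns the time-dependent form of (1.1). We derive (1.3) from two families of parabolas on which a local model of the game is exactly solvable. Traveling parabolas play a similar role in the study of grid peeling [15]. We then prove a comparison principle for (1.3), since the classical level-set theory [7, 9, 11] assumes a velocity that is continuous in the curvature. This gives convergence for all continuous compactly supported data and on every bounded time interval, without convexity or smoothness of the fronts (Theorem 4.2).

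In the second part (section 5) we return to (1.1). If the inradius of $\Omega$ is less than $1/\lambda$, all limits of $U$ lie between the lower and upper arrival times of (1.3). These agree almost everywhere for all but countably many $\lambda$. If the inradius is greater than $1/\lambda$, then $U$ is unbounded as $\varepsilon\to0$. The obstruction is already present for the values of $\varepsilon$ and $N_a$ used in [4], for which the discrete solution blows up when only the mesh is refined.

## 2. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $B(x,r)$ for an open disc. Set

$$\delta=\sqrt{2\varepsilon},\qquad\omega=\pi/m,\qquad\lambda_\varepsilon=\omega/\delta.$$

The vectors $\pm a$, $a\in\mathcal A$, are exactly the unit vectors whose angle belongs to $\omega\mathbb Z$. The number $m$ and the mesh depend on $\varepsilon$, which tends to $0$ along a sequence. We use the following assumptions.

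**(A1)** For every $x\in\mathbb R^2$ we have $[f](x)=\sum_y\gamma^x_yf(y)$, a finite sum over nodes $y$ with $|y-x|\le h$, where $\gamma_y^x>0$, $\sum_y\gamma^x_y=1$, and $\sum_y\gamma_y^xy=x$.

**(A2)** As $\varepsilon\to0$, we have $h/\delta\to0$ and $\lambda_\varepsilon\to\lambda\in[0,\infty)$.

These are the interpolation weights of [4], with the mesh extended to the plane. The case $h=0$ is the game without interpolation. For $f:\mathbb R^2\to\mathbb R$, let

$$S_0f(x)=\min_{a\in\mathcal A}\max_{b=\pm1}f(x+\delta ba),\qquad Sf=S_0[f].$$

Both operators are monotone, positively homogeneous, and commute with the addition of constants. Hence they are nonexpansive for $\|\cdot\|$. The value $Sf(x)$ depends only on the values of $f$ within distance $\delta+h$ of $x$. Moreover,

$$S_0(\theta\circ f)=\theta\circ S_0f\quad\text{for every nondecreasing }\theta. \tag{2.1}$$

If $\varphi$ has bounded derivatives up to order three, Taylor's formula gives $\|[\varphi]-\varphi\|\le Ch^2$ and

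$$S\varphi-\varphi=\min_{a\in\mathcal A}\big(\delta|D\varphi\cdot a|+\varepsilon D^2\varphi\,a\cdot a\big)+O(\delta^3+h^2). \tag{2.2}$$

For every $p\in\mathbb R^2$, some $a\in\mathcal A$ satisfies

$$\delta|p\cdot a|\le\delta\omega|p|/2=\varepsilon\lambda_\varepsilon|p|. \tag{2.3}$$

We define $U=U^\varepsilon:\mathbb R^2\to[0,\infty]$ as the limit of the nondecreasing sequence

$$U_0=0,\qquad U_{n+1}=\mathbf 1_\Omega\,(\varepsilon+SU_n).$$

**Lemma 2.1.** *Assume (A1). If $W$ is bounded, $W\le\varepsilon+SW$ in $\Omega$, and $W\le0$ outside $\Omega$, then $W\le U$. Any bounded solution of (1.1) equals $U$.*

*Proof.* Fix $0<\vartheta<1$ and let $d_n=\sup(\vartheta W-U_n)_+$. In $\Omega$ we have $\vartheta W\le\vartheta\varepsilon+SU_n+d_n$. Therefore $d_{n+1}\le(d_n-(1-\vartheta)\varepsilon)_+$, and $d_n=0$ for large $n$. Letting $\vartheta\to1$ gives $W\le U$.

A bounded solution satisfies $\inf W\ge\min(0,\varepsilon+\inf W)$, so $W\ge0$. By induction $W\ge U_n$ for all $n$. □

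If $\Omega$ contains finitely many nodes, a solution of the nodal system extends through (1.1) to a bounded solution on the plane. It is therefore the restriction of $U$.

We now formulate the limit equation. For $p\ne0$ and a symmetric matrix $X$, set

$$q=q(p,X)=X\tau\cdot\tau\quad(\tau\perp p,\ |\tau|=1),\qquad\mu=\lambda|p|.$$

When $\mu>0$, define

$$H^-(p,X)=\mu\lceil q/\mu\rceil,\qquad H^+(p,X)=\mu\big(\lfloor q/\mu\rfloor+1\big).$$

Thus $H^-$ is the least multiple of $\mu$ that is $\ge q$, and $H^+$ is the least multiple that is $>q$. When $\lambda=0$ and $p\neq0$, let $H^\pm=q$. When $p=0$, let $H^-$ and $H^+$ be the smallest and the largest eigenvalue of $X$.

For $p\ne0$ we have $q\le H^-\le H^+\le q+\lambda|p|$. It follows that $H^-$ is lower semicontinuous and $H^+$ is upper semicontinuous everywhere, including at $p=0$.

**Definition 2.2.** An upper semicontinuous function $v$ is a *subsolution* of (1.3) if $\varphi_t\le H^+(D\varphi,D^2\varphi)$ at every local maximum of $v-\varphi$ in $\mathbb R^2\times(0,\infty)$, for every smooth $\varphi$. A lower semicontinuous function is a *supersolution* if $\varphi_t\ge H^-(D\varphi,D^2\varphi)$ at every local minimum. A *solution* is both.

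The boundary of a superlevel set has inward velocity $V=-v_t/|Dv|$ and curvature $\kappa=-q/|Dv|$. So this is the level-set form of (1.3). For $\lambda=0$ it is the usual level-set form of $V=\kappa$.

## 3. Consistency over several steps

For $\lambda>0$, the error made in one step has no limit in general, so we study $S^n$ for a large fixed $n$. Near a point of a front, the useful directions have slopes that are asymptotically in arithmetic progression. This leads to the following operator, where $c\in[-\frac12,\frac12]$ is an offset:

$$\begin{aligned}M\psi(s)&=\min_{j\in\mathbb Z}\max_{b=\pm1}\big(\psi(s+b)+b(c+j)\big)\\&=\frac{\psi(s+1)+\psi(s-1)}2+\operatorname{dist}\Big(c+\frac{\psi(s+1)-\psi(s-1)}2,\ \mathbb Z\Big).\end{aligned} \tag{3.1}$$

For $z\in\mathbb R$, let $\psi_z(s)=zs^2/2$.

**Lemma 3.1.** *There is a constant $C_z$, independent of $c$, such that for all $n\ge1$*

$$n\lceil z\rceil-C_z\le2M^n\psi_z(0)\le n(\lfloor z\rfloor+1)+C_z.$$

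*Proof.* The operator $M$ acts on functions on $\mathbb Z$, is monotone, and commutes with the addition of constants. Let $P(s)=ks^2/2+ds$ with $k\in\mathbb Z$. For $s\in\mathbb Z$, the central difference $ks+d$ is congruent to $d$ modulo $1$. Hence (3.1) gives

$$M^nP=P+n\Big(\frac k2+\operatorname{dist}(c+d,\mathbb Z)\Big)\quad\text{on }\mathbb Z. \tag{3.2}$$

First take $k=\lfloor z\rfloor+1>z$ and $d=-c$. Then $\psi_z\le P+1/(8(k-z))$ and $M^nP(0)=nk/2$. This proves the upper bound.

Next take $k=\lceil z\rceil-1<z$, and choose $|d|\le\frac12$ with $c+d\in\frac12+\mathbb Z$. Then $\psi_z\ge P-1/(8(z-k))$ and $M^nP(0)=n(k+1)/2$. This proves the lower bound. □

Formula (3.2) is the source of the quantization. The fastest parabola with second derivative $k-1$ and the slowest one with second derivative $k$ travel at the same speed. Every parabola with intermediate second derivative is held between translates of these two.

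In the next two statements, $\varphi_\varepsilon$ are functions with uniformly bounded derivatives up to order three, and $x_\varepsilon$ are points such that

$$p_\varepsilon:=D\varphi_\varepsilon(x_\varepsilon)\to p,\qquad D^2\varphi_\varepsilon(x_\varepsilon)\to X.$$

We set $Q_n^\varepsilon=(S^n\varphi_\varepsilon-\varphi_\varepsilon)(x_\varepsilon)/(n\varepsilon)$.

**Lemma 3.2.** *Assume (A1)–(A2) and $\mu=\lambda|p|>0$, and let $z=q(p,X)/\mu$. Every subsequence has a further subsequence along which, for some offset $c$ and every $n\geq1$,*

$$Q_n^\varepsilon\to\frac{2\mu}n\,M^n\psi_z(0).$$

This lemma is proved in Appendix A.

**Theorem 3.3.** *Assume (A1)–(A2). For every $\eta>0$ there is $n\ge1$, depending only on $\eta,p,X,\lambda$, such that*

$$H^-(p,X)-\eta\le\liminf_{\varepsilon\to0}Q_n^\varepsilon\le\limsup_{\varepsilon\to0}Q_n^\varepsilon\le H^+(p,X)+\eta.$$

*Proof.* If $\lambda|p|>0$, apply Lemmas 3.1 and 3.2 with $n\ge\mu C_z/\eta$.

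Otherwise take $n=1$ and use (2.2). By (2.3), some direction satisfies $\delta|p_\varepsilon\cdot a|=o(\varepsilon)$. If $p=0$, the limit points of $Q_1^\varepsilon$ therefore lie between the eigenvalues of $X$. If $p\ne0$, both this direction and any minimizer in (2.2) satisfy $|p_\varepsilon\cdot a|=O(\delta)$. Hence $Q^\varepsilon_1\to q(p,X)$. □

## 4. Convergence of the time-dependent scheme

### 4.1. A comparison principle

The usual doubling of variables gives only a weak inequality between two curvatures. This is not enough when both curvatures equal a multiple of $\lambda$. We obtain a strict inequality by dividing the distance $|x-y|$ by a slightly convex weight.

**Theorem 4.1.** *Let $0\le\lambda<\infty$. Let $u$ be a bounded subsolution and $v$ a bounded supersolution of (1.3), semicontinuous on $\mathbb R^2\times[0,\infty)$ and both vanishing for $|x|\ge R$. If $u(\cdot,0)\le v(\cdot,0)$, then $u\le v$.*

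*Proof.* For $\lambda=0$ this is the comparison theorem for mean curvature motion [7, 9]. Let $\lambda>0$, and suppose that $u(x_0,t_0)>v(x_0,t_0)$. Choose $T>t_0$ and $\sigma>0$ such that

$$\Delta:=u(x_0,t_0)-v(x_0,t_0)-\frac{\sigma}{T-t_0}>0.$$

*Step 1: doubling.* For $\alpha>0$ and $0<\eta\le1$, set

$$w(x)=1+\eta|x|^2,\qquad d=|x-y|,\qquad\rho=d/w(x).$$

Let $(x,t,y,s)$ maximize

$$u(x,t)-v(y,s)-\frac{\rho^4+(t-s)^2}\alpha-\frac\sigma{T-t}$$

over $|x|,|y|\le R+1$, $0\le t<T$, $0\le s\le T+1$. At this point $u(x,t)-v(y,s)\ge\Delta$, so $|x|<R$ or $|y|<R$. Also $d+|t-s|\to0$ as $\alpha\to0$, uniformly in $\eta$. By semicontinuity and the initial ordering, we can fix $\alpha$ so small that the maximum is interior for every $\eta$.

Let $A$ be the Hessian of $\rho^4/\alpha$ in $(x,y)$, and set

$$p_u=D_x(\rho^4/\alpha),\quad p_v=-D_y(\rho^4/\alpha),\quad\chi_v=\frac{2(t-s)}\alpha,\quad\chi_u=\chi_v+\frac\sigma{(T-t)^2}.$$

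Apply the maximum principle for semicontinuous functions [8, Theorem 3.2], keep the spatial blocks, and use the semicontinuity of $H^\pm$. For every $\iota>0$ we obtain symmetric matrices $X,Y$ such that

$$\chi_u\le H^+(p_u,X),\qquad\chi_v\ge H^-(p_v,Y), \tag{4.1}$$

$$X\xi\cdot\xi-Y\zeta\cdot\zeta\le(A+\iota A^2)(\xi,\zeta)\cdot(\xi,\zeta)\quad\text{for all }\xi,\zeta\in\mathbb R^2. \tag{4.2}$$

If $x=y$, then $p_u=p_v=0$ and $A=0$. Thus $X\le0\le Y$ and $\chi_u\le0\le\chi_v$, which is impossible. Hence $d>0$.

*Step 2: a strict inequality.* Let $\nu=(x-y)/d$, and let $\tau\perp\nu$ be a unit vector. Then

$$p_v=|p_v|\nu,\qquad p_u=|p_v|(\nu-2\eta\rho x),\qquad|p_v|=\frac{4\rho^3}{\alpha w}.$$

For small $\eta$ we have $p_u\ne0$. Take a unit vector $\xi\perp p_u$, and set $\gamma=\xi\cdot\tau$ and $\beta=\gamma^2|p_v|/|p_u|$. With constants depending only on $R$,

$$|p_u|/|p_v|=1+O(\eta d),\qquad\beta=1+O(\eta d). \tag{4.3}$$

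Since $d\le2R+2$, all sufficiently small $\eta$ give

$$(1+\lambda d)^{-1}\le\beta\le1+\lambda d. \tag{4.4}$$

Let $\zeta=\vartheta\gamma\tau$ with $\vartheta\in\mathbb R$. The derivative of $\rho$ in the direction $(\xi,\zeta)$ vanishes. Differentiating $\rho w=d$ twice in this direction, we find

$$A(\xi,\zeta)\cdot(\xi,\zeta)=|p_v|\Big(\frac{\gamma^2(1-\vartheta)^2}d-2\eta\rho\Big).$$

We shall use only the three values $\vartheta=1$ and $\vartheta=(1+\lambda d)^{\pm1}$. Choose $\iota$ so small that, for these values, the contribution of $\iota A^2$ to (4.2) is less than $2\eta\rho|p_v|$. With $k_u=q(p_u,X)/|p_u|$ and $k_v=q(p_v,Y)/|p_v|$, we get

$$k_u<\beta\Big(\vartheta^2k_v+\frac{(1-\vartheta)^2}d\Big). \tag{4.5}$$

*Step 3: rounding.* Let $K=\lambda\lceil k_v/\lambda\rceil\ge k_v$. We deduce from (4.4) and (4.5) that $k_u<K$.

- If $K=0$, take $\vartheta=1$.
- If $K\ge\lambda$, then $1/d\le K/(\lambda d)$. The choice $\vartheta=(1+\lambda d)^{-1}$ gives $k_u<\beta K/(1+\lambda d)\le K$.
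- If $K\le-\lambda$, then $1/d\le-K/(\lambda d)$. The choice $\vartheta=1+\lambda d$ gives $k_u<\beta K(1+\lambda d+\lambda^2d^2)\le K$.

Since $K$ is a multiple of $\lambda$, it follows that $H^+(p_u,X)\le K|p_u|$. On the other hand $H^-(p_v,Y)=K|p_v|$. So (4.1) gives $\chi_u\le\chi_v|p_u|/|p_v|$, and (4.3) yields

$$\sigma/T^2\le\chi_u-\chi_v\le C\eta|\chi_v|\le2C\eta(T+1)/\alpha.$$

As $\alpha$ is fixed, this fails for small $\eta$. □

### 4.2. The limit of the scheme

For $g\in C_c(\mathbb R^2)$, let $v^\varepsilon(x,t)=S^{\lfloor t/\varepsilon\rfloor}g(x)$.

**Theorem 4.2.** *Assume (A1)–(A2), and let $g\in C_c(\mathbb R^2)$. There is a unique bounded continuous solution $v$ of (1.3) that satisfies $v(\cdot,0)=g$ and vanishes for $x$ outside some fixed disc. For every $T>0$, we have $v^\varepsilon\to v$ uniformly on $\mathbb R^2\times[0,T]$.*

*Proof.* Clearly $\|v^\varepsilon\|\le\|g\|$. Let $\overline v$ and $\underline v$ be the upper and lower half-relaxed limits of $v^\varepsilon$.

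*Step 1: barriers.* Fix $\ell\ge0$ and $\eta>0$, and let $K_\ell$ be the closed convex hull of $\{g>\ell\}$. We claim that, for small $\varepsilon$,

$$v^\varepsilon(x_0,t)\le\ell+C_\eta\,th^2/\varepsilon\quad\text{whenever }\operatorname{dist}(x_0,K_\ell)\ge\eta. \tag{4.6}$$

Since $\omega\to0$ and $K_\ell$ is bounded, there is a unit vector $e$, orthogonal to some $a\in\mathcal A$, with $(x-x_0)\cdot e\le-\eta/2$ on $K_\ell$. Take a smooth $F\ge0$ equal to $\|g\|$ on $(-\infty,-\eta/2]$ and to $0$ on $[0,\infty)$. The function $f(x)=\ell+F((x-x_0)\cdot e)$ satisfies $g\le f$ and $S_0f\le f$. Hence $Sf\le f+C_\eta h^2$, and (4.6) follows by iteration.

Next take a smooth nondecreasing function $f$ of $|x|$, with $f\le g$ and $f=0$ for large $|x|$. As $\max_b|x+\delta ba|\ge|x|$, we have $Sf\ge f-Ch^2$. Together with (4.6) for $\ell=0$, this gives an $R$ such that $v^\varepsilon\to0$ uniformly on $\{|x|\ge R\}\times[0,T]$ for every $T$.

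Finally, (2.2) and (2.3) give $\|S\varphi-\varphi\|\le C_\varphi\varepsilon$ for $\varphi\in C_c^\infty$. Thus $\|v^\varepsilon(\cdot,t)-g\|\le2\|g-\varphi\|+C_\varphi t$, and $\overline v(\cdot,0)=\underline v(\cdot,0)=g$.

*Step 2: the equation.* We follow [3], with $n$ steps in place of one. Let $\overline v-\varphi$ have a strict local maximum at $(x_0,t_0)$, where $t_0>0$ and $\varphi$ has bounded derivatives. Along a subsequence there are points $(x_\varepsilon,t_\varepsilon)\to(x_0,t_0)$ at which $v^\varepsilon-\varphi$ is within $\varepsilon^2$ of its supremum over a fixed neighborhood.

Fix $n$ and put $\varphi_\varepsilon=\varphi(\cdot,t_\varepsilon-n\varepsilon)$. From $v^\varepsilon(\cdot,t_\varepsilon)=S^nv^\varepsilon(\cdot,t_\varepsilon-n\varepsilon)$ we obtain

$$\varphi(x_\varepsilon,t_\varepsilon)\le S^n\varphi_\varepsilon(x_\varepsilon)+\varepsilon^2.$$

Hence $\varphi_t(x_0,t_0)\le\limsup Q_n^\varepsilon$ for every $n$. By Theorem 3.3, $\overline v$ is a subsolution. In the same way, $\underline v$ is a supersolution.

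Theorem 4.1 now gives $\overline v\le\underline v$, which proves existence and convergence. It also gives uniqueness. □

**Corollary 4.3.** *Let $v,v'$ be the solutions with data $g,g'\in C_c(\mathbb R^2)$.*

(i) *If $\theta$ is continuous and nondecreasing with $\theta(0)=0$, then $\theta\circ v$ is the solution with datum $\theta\circ g$.*

(ii) *Let $g,g'\ge0$ and $\ell,\ell'>0$. If $\{g\ge\ell\}\subset\{g'>\ell'\}$, then $\{v(\cdot,t)\ge\ell\}\subset\{v'(\cdot,t)>\ell'\}$ for all $t$.*

*Proof.* Assertion (i) follows from (2.1) and Theorem 4.2 with $h=0$. For (ii), compactness gives $\eta\in(0,\ell)$ with $g'\ge\ell'+\eta$ on $\{g\ge\ell-\eta\}$. Choose $\theta$ equal to $0$ below $\ell-\eta$ and to $\ell'+\eta$ above $\ell$. Then $\theta\circ g\le g'$, and so $\theta\circ v\le v'$. □

*Example 4.4 (circles).* For $\lambda>0$ and $0\le r\le1/\lambda$, set

$$\Theta_\lambda(r)=\int_0^r\frac{ds}{\lambda\lfloor1/(\lambda s)\rfloor}.$$

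Let $G$ be smooth and nonincreasing, and suppose that it vanishes on $[\Theta_\lambda(r_0),\infty)$ for some $r_0<1/\lambda$. Then $v=G(\Theta_\lambda(|x|)+t)$, extended by zero, is a solution.

To check this, let $\varphi$ touch $v$ at a point with $|x|=r\in(0,1/\lambda)$. The one-sided derivatives of $\Theta_\lambda$ show that $\varphi_t=-V|D\varphi|$ for some $V$ with

$$\lambda\big(\lceil1/(\lambda r)\rceil-1\big)\le V\le\lambda\lfloor1/(\lambda r)\rfloor.$$

Let $\tau$ be the unit tangent to the circle, on which $v$ is constant. The quantity $D^2\varphi\,\tau\cdot\tau+|D\varphi|/r$ is nonnegative for contact from above and nonpositive for contact from below. These facts give both inequalities of Definition 2.2. At the origin, they follow from $\Theta_\lambda(r)=r^2/2+O(r^3)$.

For $\lambda=0$, the same formula holds with $\Theta_0(r)=r^2/2$ and any $r_0$.

## 5. Application to the exit time problem

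### 5.1. Arrival times

Let $\Omega$ be a nonempty bounded open convex set with inradius $r_\Omega$. Take a nonnegative $g\in C_c(\mathbb R^2)$ with $\{g>1\}=\Omega$ and $\{g\ge1\}=\overline\Omega$, and let $v$ be the corresponding solution. For $x\in\Omega$, define

$$T_\lambda^-(x)=\sup\{t:v(x,t)>1\},\qquad T_\lambda^+(x)=\sup\{t:v(x,t)\ge1\}.$$

By Corollary 4.3(ii), these times do not depend on $g$. We choose $g$ with convex superlevel sets. Then (4.6) gives $v\le g$, and Theorem 4.1 shows that $v$ is nonincreasing in $t$. Hence $T^-_\lambda$ is lower semicontinuous and $T_\lambda^+$ is upper semicontinuous.

**Proposition 5.1.** *For $\lambda>0$, we have $T^+_\lambda(x)=\infty$ if and only if $x$ belongs to a closed disc of radius $1/\lambda$ contained in $\overline\Omega$. If $\lambda\geq0$ and $\lambda r_\Omega<1$, then $\max v(\cdot,T)<1$ for some $T$.*

The proof is given in Appendix B. The next result gives conditions under which the two arrival times agree.

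**Proposition 5.2.** (i) *For $0<\lambda<\lambda'$, we have $\lambda^2T^+_\lambda\le\lambda'^2T^-_{\lambda'}$. Consequently, for all but countably many $\lambda$, $T_\lambda^-=T_\lambda^+$ almost everywhere in $\Omega$.*

(ii) *We have $T_\lambda^-=T_\lambda^+$ everywhere in $\Omega$ if $\lambda=0$, or if each point of $\partial\Omega$ lies on the boundary of a disc of radius less than $1/\lambda$ containing $\Omega$.*

*Proof.* Fix $x\in\Omega$ and $s>1$. Let $v'$ be the solution with datum $g$ and parameter $s\lambda$. Then $(y,t)\mapsto v'(x+(y-x)/s,t/s^2)$ is a solution with parameter $\lambda$. Since $\overline\Omega\subset x+s(\Omega-x)$, Corollary 4.3(ii) gives

$$T_\lambda^+(x)\le s^2T^-_{s\lambda}(x).$$

This is the inequality in (i). Letting $s\to1$ also settles the case $\lambda=0$ of (ii).

Put $I^\pm(\lambda)=\int_\Omega\arctan(\lambda^2T_\lambda^\pm)\,dx$. The open intervals $(I^-(\lambda),I^+(\lambda))$ are pairwise disjoint, so at most countably many are nonempty. This completes (i).

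Now assume the condition on $\partial\Omega$, and fix $s>0$. At a boundary point, compare $v$ with the solution of Example 4.4 for a disc slightly larger than the given one. By Corollary 4.3(ii), $v(\cdot,s)<1$ at that point. Hence $\{v(\cdot,s)\ge1\}\subset\{g>1\}$. A second use of the corollary gives $T^+_\lambda\le T_\lambda^-+s$, and $s$ is arbitrary. □

In particular, $T_0:=T_0^-=T_0^+$ is the arrival time of mean curvature motion.

### 5.2. Convergence of the discrete exit times

**Theorem 5.3.** *Assume (A1)–(A2), and let $x_\varepsilon\to x\in\Omega$.*

(i) *We have $\liminf U^\varepsilon(x_\varepsilon)\ge T^-_\lambda(x)$.*

(ii) *If $\lambda r_\Omega<1$, or if $h=0$, then $\limsup U^\varepsilon(x_\varepsilon)\le T_\lambda^+(x)$.*

*Under the condition of (ii), $U^\varepsilon$ therefore converges almost everywhere to $T_\lambda^+$, unless $\lambda$ belongs to an at most countable set depending only on $\Omega$. In the cases of Proposition 5.2(ii), the convergence is locally uniform in $\Omega$.*

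*Proof.* In both parts, $\theta$ is a continuous nondecreasing function with values in $[0,1]$, and we write $f_k=S^k(\theta\circ g)$ and $n=\lfloor t/\varepsilon\rfloor$. By Theorem 4.2 and Corollary 4.3(i), $\|f_k-\theta\circ v(\cdot,k\varepsilon)\|\to0$ uniformly for bounded $k\varepsilon$.

(i) Suppose that $v(x,t)>1$. Choose $\theta=0$ on $(-\infty,1]$ and $\theta(v(x,t))=1$. Since $v\le1$ outside $\Omega$,

$$e_\varepsilon:=\sup\{f_k(y):y\notin\Omega,\ k\le n\}\to0.$$

We claim that $U_k\ge k\varepsilon(f_k-e_\varepsilon)$ for $k\le n$. Outside $\Omega$, the right-hand side is nonpositive. In $\Omega$, induction gives

$$U_{k+1}\ge\varepsilon+k\varepsilon(f_{k+1}-e_\varepsilon)\ge(k+1)\varepsilon(f_{k+1}-e_\varepsilon).$$

As $f_n(x_\varepsilon)\to1$, we obtain $\liminf U^\varepsilon(x_\varepsilon)\ge t$.

(ii) Suppose that $v(x,t)<\ell<1$. Choose $\theta=0$ on $(-\infty,\ell]$ and $\theta(1)=1$. Let $L_j=\|U_j\|$, which is at most $j\varepsilon$. Since $f_0\ge\mathbf 1_\Omega$, induction on $k$ gives

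$$U_{j+k}\le k\varepsilon+L_jf_k. \tag{5.1}$$

If $h=0$, then $f_n(x_\varepsilon)=\theta(v^\varepsilon(x_\varepsilon,t))=0$ for small $\varepsilon$. Letting $j\to\infty$ in (5.1) gives $U^\varepsilon(x_\varepsilon)\le t$.

If $\lambda r_\Omega<1$, take $T$ as in Proposition 5.1, and choose $\ell$ also larger than $\max v(\cdot,T)$. For $k=\lfloor T/\varepsilon\rfloor$ and small $\varepsilon$, we have $\|f_k\|\le\frac12$. Then $L_{j+k}\le T+L_j/2$, so $L_j\le2T$ for all $j$. Now (5.1) gives $U^\varepsilon(x_\varepsilon)\le t+2Tf_n(x_\varepsilon)$, and the last term tends to $0$.

The final assertions follow from Proposition 5.2. □

*Example 5.4 (the disc).* Let $\Omega=B(0,\rho)$ and $\lambda\rho<1$. Then

$$U^\varepsilon(x)\to\Theta_\lambda(\rho)-\Theta_\lambda(|x|)$$

locally uniformly. For $\lambda>0$, this limit is strictly larger than $T_0(x)=(\rho^2-|x|^2)/2$.

If $\lambda\rho=1$, then $T^+_\lambda\equiv\infty$. Comparison with smaller concentric discs gives, however,

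$$T_\lambda^-(0)=\Theta_\lambda(\rho)=\rho^2\sum_{k\ge1}\frac1k\Big(\frac1k-\frac1{k+1}\Big)=\Big(\frac{\pi^2}6-1\Big)\rho^2.$$

So the exceptional set in Proposition 5.2(i) can be nonempty.

### 5.3. Blow-up in large domains

Choose one vector $a_k\in\mathcal A$ on each of the $m$ lines, and set

$$Z=\Big\{\frac\delta2\sum_{k=1}^m\sigma_ka_k:\ \sigma_k=\pm1\Big\},\qquad R_\varepsilon=\frac\delta{2\sin(\omega/2)}.$$

For $z\in Z$ and $a\in\mathcal A$, one of the points $z\pm\delta a$ belongs to $Z$. This is the invariant set of [1, 2]. Its convex hull is a regular $2m$-gon with side $\delta$ and circumradius $R_\varepsilon$. We show that interpolation lets the evader leave it only slowly.

**Proposition 5.5.** *Assume (A1) and $B(x_0,R_\varepsilon+\eta)\subset\Omega$ for some $\eta>0$. If $h>0$, then*

$$U^\varepsilon(x)\ge\frac\varepsilon{h^2}\big(\eta^2-\operatorname{dist}(x,x_0+Z)^2\big)_+. \tag{5.2}$$

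*If $h=0$, then $U^\varepsilon(x)=\infty$ whenever $\operatorname{dist}(x,x_0+Z)<\eta$.*

*Proof.* Let $W$ be the right-hand side of (5.2). It is bounded, nonnegative, and zero outside $\Omega$. Suppose that $W(x)>0$, and let $x_0+z$ be a point of $x_0+Z$ nearest to $x$. Given $a$, choose $b$ with $z'=z+\delta ba\in Z$, and put $x'=x+\delta ba$. By (A1),

$$\sum_y\gamma_y^{x'}|y-x_0-z'|^2\le|x-x_0-z|^2+h^2.$$

Thus $[W](x')\ge W(x)-\varepsilon$. Hence $W\le\varepsilon+SW$, and Lemma 2.1 gives (5.2). If $h=0$, then (A1) holds with every positive number in place of $h$, and we let that number tend to $0$. □

**Corollary 5.6.** *Assume (A1) and $h=o(\sqrt\varepsilon)$.*

(i) *If $\lambda_\varepsilon\to\lambda\in(0,\infty)$, then $U^\varepsilon\to\infty$ on every open disc of radius $1/\lambda$ whose closure lies in $\Omega$. If $\lambda_\varepsilon\to\infty$, then $U^\varepsilon\to\infty$ everywhere in $\Omega$.*

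(ii) *If $N_a\sqrt\varepsilon\to\infty$, then $U^\varepsilon\to T_0$ locally uniformly, for every bounded convex domain $\Omega$. Otherwise this convergence fails for every disc.*

*Proof.* (i) Every point of $\operatorname{conv}Z$ can be written as $\frac\delta2\sum\sigma_ka_k$ with $\sigma\in[-1,1]^m$. At an extreme point of the set of such $\sigma$, at most two coordinates differ from $\pm1$. Rounding them shows that the point is within $\delta$ of $Z$.

If $\lambda<\infty$, both the inradius and the circumradius of $\operatorname{conv}Z$ tend to $1/\lambda$. We apply Proposition 5.5 with $x_0$ the center of the disc and $\eta$ small and fixed. If $\lambda_\varepsilon\to\infty$, then $R_\varepsilon\le\pi/(2\lambda_\varepsilon)\to0$, and we apply it with $x_0=x$.

(ii) The condition $N_a\sqrt\varepsilon\to\infty$ means that $\lambda_\varepsilon\to0$, and Theorem 5.3 applies. Otherwise $\lambda_\varepsilon\to\lambda\in(0,\infty]$ along a subsequence. For a disc of radius $\rho$, convergence to $T_0$ then fails at the center. This follows from Theorem 5.3(i) and Example 5.4 if $\lambda\rho\le1$, and from (i) if $\lambda\rho>1$. □

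*Remark 5.7.* The test in [4, Table 5.1] uses $\Omega=(-1,1)^2$, $\varepsilon=0.01$, and $N_a=40$. Then $m=20$, $\lambda_\varepsilon\approx1.11$, and $R_\varepsilon<0.902$, so Proposition 5.5 applies with $\eta=0.098$. Some node lies within $h$ of $Z$. Hence the largest nodal value of $U$ is at least

$$0.01\big((0.098/h)^2-1\big),$$

whereas $T_0\le1$ by comparison with the circumscribed disc. This lower bound is small on the three meshes of [4], and it does not affect the iteration counts reported there. It shows that, for these values of $\varepsilon$ and $N_a$, the discrete solution is unbounded as $h\to0$.

## Appendix A. Proof of Lemma 3.2

Fix $n$. The constants below may depend on $n$, but not on $\varepsilon$.

*Removing the interpolation.* The function $S_0^k\varphi_\varepsilon-\varphi_\varepsilon$ is obtained by finitely many minima and maxima from functions $\varphi_\varepsilon(\cdot+y)-\varphi_\varepsilon$ with $|y|\le k\delta$. For $k\le n$, it is therefore Lipschitz with constant $C\delta$. Consequently

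$$\|[S_0^k\varphi_\varepsilon]-S_0^k\varphi_\varepsilon\|\le C(h^2+\delta h)=o(\varepsilon).$$

By nonexpansiveness, $\|S^n\varphi_\varepsilon-S_0^n\varphi_\varepsilon\|=o(\varepsilon)$. We may thus work with $S_0$, and assume that $x_\varepsilon=0$ and $\varphi_\varepsilon(0)=0$.

*Reduction to a parabola.* Let $\nu_\varepsilon=p_\varepsilon/|p_\varepsilon|$, and let $\tau_\varepsilon\perp\nu_\varepsilon$ be a unit vector. Write $y=\delta s\,\tau_\varepsilon+r\nu_\varepsilon$, and define

$$f(y)=|p_\varepsilon|\big(r+\delta\omega\,\psi_z(s)\big).$$

Note that $|p_\varepsilon|\delta\omega/\varepsilon\to2\mu$. For $|y|\le n\delta$, Taylor's formula gives

$$\varphi_\varepsilon(y)=|p_\varepsilon|r+\varepsilon qs^2+O(\delta|r|)+o(\varepsilon).$$

On this disc we also have $|r|\le C(|f|+\varepsilon)$. Hence $|\varphi_\varepsilon-f|\le C\delta|f|+o(\varepsilon)$ uniformly there. The maps $t\mapsto t\pm C\delta|t|$ are increasing for small $\varepsilon$, so (2.1) yields

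$$|S_0^n\varphi_\varepsilon(0)-S_0^nf(0)|\le C\delta|S_0^nf(0)|+o(\varepsilon). \tag{A.1}$$

*Passage to the limit.* Up to sign, the admissible directions are $\tau_\varepsilon\cos\alpha_j+\nu_\varepsilon\sin\alpha_j$, where $\alpha_j=\omega(c_\varepsilon+j)$, $j\in\mathbb Z$, $|\alpha_j|\le\pi/2$, and $|c_\varepsilon|\le\frac12$. Pass to a subsequence with $c_\varepsilon\to c$. The operator $S_0$ preserves the form of $f$, and

$$S_0^nf(0)=|p_\varepsilon|\delta\omega\,M_\varepsilon^n\psi_z(0),\qquad M_\varepsilon\psi(s):=\min_j\max_{b=\pm1}\Big(\psi(s+b\cos\alpha_j)+b\frac{\sin\alpha_j}\omega\Big).$$

Suppose that $\psi^\varepsilon\to\psi$ locally uniformly, with $\psi$ continuous. Since $|\sin\alpha_j|/\omega\ge\frac2\pi|c_\varepsilon+j|$, the minimizing indices in $M_\varepsilon\psi^\varepsilon(s)$ stay bounded when $s$ is bounded. For fixed $j$, we have $\cos\alpha_j\to1$ and $\sin\alpha_j/\omega\to c+j$. Hence $M_\varepsilon\psi^\varepsilon\to M\psi$ locally uniformly, and $M\psi$ is continuous by (3.1).

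By induction, $M_\varepsilon^n\psi_z(0)\to M^n\psi_z(0)$. Together with (A.1), this proves the lemma. □

## Appendix B. Proof of Proposition 5.1

Let $E=\{x:v(x,t)\ge1\text{ for all }t\}$, a compact subset of $\overline\Omega$. If $E$ is empty, then $\max v(\cdot,T)<1$ for some $T$, by compactness. For $\lambda=0$, comparison with Example 4.4 shows that $E$ is empty. For $\lambda>0$, it remains to prove that $E$ is the union of the closed discs of radius $1/\lambda$ contained in $\overline\Omega$.

Let $D$ be such a disc. A function $\varphi$ touching $\mathbf 1_D$ from above on $\partial D$ has $\varphi_t=0$. Its gradient is zero or points to the center, and $D^2\varphi\,\tau\cdot\tau\ge-\lambda|D\varphi|$ for the unit tangent $\tau$. Hence $H^+\ge0$ there, and $\mathbf 1_D$ is a stationary subsolution. Theorem 4.1 gives $\mathbf 1_D\le v$, that is, $D\subset E$.

For the converse, assume that $E$ is nonempty. Let $\theta_k(s)=\min(1,(1+k(s-1))_+)$ for $k\geq1$. The solutions $\theta_k(v(x,t+k))$ decrease to $\mathbf 1_E(x)$. Since $H^+$ is upper semicontinuous, $\mathbf 1_E$ is a subsolution. This implies the following property:

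$(*)$ *If $y\in E$ lies on the boundary of a closed disc of radius $r\in(0,1/\lambda)$, then this disc does not contain all points of $E$ near $y$.*

Otherwise, with $x_0$ the center of the disc, the function $1+r^2-|x-x_0|^2$ would touch $\mathbf 1_E$ from above at $y$. There $q/\mu=-1/(\lambda r)<-1$, so $H^+<0$, a contradiction.

We conclude with a form of Blaschke's rolling argument. Let $\sigma_E(\xi)=\max_{x\in E}x\cdot\xi$, and fix $0<r<1/\lambda$. We claim that $\sigma_E-r|\cdot|$ is convex. If it is not, then by continuity it fails to be convex on a line avoiding the origin. On that line it is touched locally from above by an affine function, at some point $\xi_0$. This affine function is the restriction of a linear form $\xi\mapsto x_0\cdot\xi$. By homogeneity,

$$\sigma_E(\xi)\le x_0\cdot\xi+r|\xi| \tag{B.1}$$

in an open cone containing $\xi_0$, with equality at $\xi_0$.

Take $y\in E$ with $y\cdot\xi_0=\sigma_E(\xi_0)$. The function $(x_0-y)\cdot\xi+r|\xi|$ has a local minimum at $\xi_0$, so $y=x_0+r\xi_0/|\xi_0|$. For $x\in E$ near $y$, we may put $\xi=x-x_0$ in (B.1), and we get $|x-x_0|\le r$. This contradicts $(*)$ and proves the claim.

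Letting $r\to1/\lambda$, we see that $\sigma_E-|\cdot|/\lambda$ is the support function of a nonempty compact convex set $K$. Therefore

$$E\subset\operatorname{conv}E=K+\overline{B(0,1/\lambda)}\subset\overline\Omega,$$

and every point of $E$ lies in a disc of the required kind. □
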